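# A Half-Turn Lower Bound for Analytic Predictor–Corrector Attitude Filters under Large Gyro Bias

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper establishes a limit on the convergence guarantees available for attitude and bias filters on $SO(3)$. We consider analytic filters of any finite dimension that add a prediction, affine in the gyro reading, to a correction driven by the attitude measurement. The estimate is a continuous $SO(3)$-valued function of the filter state. For every initial state, including an exact initial attitude, and every large enough constant bias in a given direction, we construct a line segment of smooth maneuvers with body rates comparable to the bias. The largest attitude error over this segment equals $\pi$ at every later time, unless the filter escapes in finite time. No noise is used. In contrast, a single product of the gyro reading and the attitude measurement permits convergence from an exact initial attitude for all biases, uniformly over all motions. Lastly, we treat the Generalized $SO(3)$-MEKF of Aslam, Haydar, and Akhtar, which is not analytic. With an exact initial attitude and initial covariance $\mathrm{diag}(I,\rho I)$, $\rho$ large, its attitude error converges for every motion up to a bias error of exact order $\rho^{1/3}$.

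## I. Introduction

Attitude filters combine a biased rate gyro with attitude or vector measurements, and much effort has gone into enlarging their regions of convergence. The nonlinear complementary filters of Mahony et al. [2] converge almost globally. For the multiplicative extended Kalman filter (MEKF), Jensen [3] proved the same in the bias-free case. Riccati observers with bias usually come with local guarantees; see [4] for a recent example. Global results have been obtained with cascades [5], hybrid resets [6], and estimates that leave $SO(3)$ [7].

Aslam, Haydar, and Akhtar [1] add curvature corrections to the MEKF. Assuming uniform bounds on the Riccati solution, they state that the resulting filter converges uniformly unless the initial attitude error is a half-turn. This exceptional set depends on neither the bias nor the motion. Moreover, their filter receives matrix measurements, so it can always be started with zero attitude error. An unconditional version of their theorem would therefore give a filter with no exceptional case in noise-free operation. It is natural to ask whether other corrections, adaptive gains, or more states can achieve this.

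The classical obstruction of Bhat and Bernstein [8] does not answer the question. It shows that *some* initial state must fail, and says nothing about an initial state chosen by the designer. We prove an obstruction that applies to *each* initial state of an analytic predictor–corrector filter, in any finite dimension. When the bias is large, two maneuvers bring the filter and the body to exactly the same state, with opposite error quaternions. At any later time, some maneuver between the two has error $\pi$. To the best of our knowledge, no such bound was known even for the standard MEKF.

The proof combines a deformation of loops related to those of Little [9] and Saldanha and Zühlke [10], the semigroup identities of nilpotent groups [11], and a maximal-rank argument in the style of Krener [12].

Section II collects the tools, and Section III defines the filters and the maneuvers. Section IV proves the lower bound and examines its hypotheses. Section V determines the bias range of the filter in [1].

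## II. Preliminaries

We write $a^\times y=a\times y$. For a true attitude $R$ and an estimate $\hat R$, the error $\tilde R=\hat R^\top R$ has angle $\theta\in[0,\pi]$ and axis $\alpha$. If $\dot R=R\omega^\times$ and $\dot{\hat R}=\hat R(\omega+w)^\times$, then the quaternion kinematics give, for $\theta>0$,

$$\dot\theta=-\alpha^\top w,\qquad 
\dot\alpha=\alpha\times\Big(\omega+\frac w2\Big)-\frac12\cot\frac\theta2\,(I-\alpha\alpha^\top)w. \tag{1}$$

A path in $SO(3)$ has a unique continuous lift to the unit quaternions once its initial lift is fixed. A closed path is *even* if its lift is closed, and *odd* otherwise. The scalar part of a lift of $\tilde R$ vanishes exactly when $\theta=\pi$.

We use three published facts.

- **(F1)** A path-connected subgroup of a Lie group is a connected Lie subgroup [13].
- **(F2)** The exponential is a bijection from strictly triangular matrices to unitriangular matrices. The connected Lie subgroups of the latter are the sets $\exp\mathfrak h$, with $\mathfrak h$ a Lie subalgebra [14, Ch. 1]. In particular, if such a subgroup contains the square of a unitriangular matrix, it contains that matrix.
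- **(F3)** Suppose that a system $\Theta(p,\varepsilon)=0$, real analytic near the origin, has a formal power series solution $p(\varepsilon)$ with $p(0)=0$. Then it has a convergent solution with $p(0)=0$ [15].

The following lemma is classical [11]. We include its short proof.

**Lemma 1.** *If $S$ is a nonempty subsemigroup of a nilpotent group, then the group generated by $S$ is $S^{-1}S$.*

*Proof.* Given $u_0,v_0\in S$, set $u_{j+1}=v_ju_j$ and $v_{j+1}=u_jv_j$. The elements $d_j=v_j^{-1}u_j$ satisfy $d_{j+1}=v_j^{-1}d_j^{-1}v_jd_j$, so nilpotency gives $u_j=v_j$ for large $j$. Since $u_j\in Su_0$ and $v_j\in Sv_0$, we obtain $u_0v_0^{-1}\in S^{-1}S$. Hence $S^{-1}S$ is closed under products. It is also closed under inverses and contains $S$. ∎

Lastly, let $\mathcal G$ be the group of analytic germs $g(x,\varepsilon)\in\mathbb R^d$ at $(0,0)\in\mathbb R^d\times\mathbb R$ with $g(x,0)=x$. The product is composition in $x$. Let $\mathcal A=\mathbb R[[x,\varepsilon]]$, with maximal ideal $\mathfrak m$, and define

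$$g^*\phi=\phi(g(x,\varepsilon),\varepsilon),\qquad 
\mathcal D=\Big\{\sum_iX_i\,\partial_{x_i}:X_i\in\varepsilon\mathcal A\Big\}. \tag{2}$$

The operator $g^*-1$ maps $\varepsilon^j\mathcal A$ into $\varepsilon^{j+1}\mathcal A$. Order the monomials by their power of $\varepsilon$. Then $g^*$ is unitriangular on each finite-dimensional algebra $\mathcal A/\mathfrak m^K$, and the elements of $\mathcal D$ are strictly triangular. The logarithm of a unipotent automorphism is a derivation, so $\log g^*\in\mathcal D$. We denote by $\mathcal G_K$ the quotient of $\mathcal G$ by the kernel of its action on $\mathcal A/\mathfrak m^K$. This group is nilpotent.

## III. Problem Formulation

We consider the noise-free system of [1]:

$$\dot R=R\omega^\times,\quad R(0)=R_0,\qquad \omega_m=\omega+\beta,\qquad \dot\beta=0,\qquad Y=R. \tag{3}$$

A *motion* is a piecewise continuous function $\omega(t)$. A *predictor–corrector filter* has a state $x$ in a finite-dimensional manifold and takes the form

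$$\dot x=f_0(x,Y)+\sum_{i=1}^3\omega_{m,i}\,f_i(x),\qquad \hat R=\hat R(x)\in SO(3),\qquad x(0)=x_0. \tag{4}$$

The fields are locally Lipschitz, and $\hat R(\cdot)$ is continuous. The structural restriction is that the fields multiplying $\omega_m$ do not involve $Y$.

**Assumption 1.** There is a coordinate ball $U$, centered at $x_0=0$, such that $f_0$ is real analytic on $U\times SO(3)$ and $f_1,f_2,f_3$ are real analytic on $U$.

This class contains the passive and explicit complementary filters of [2], and the $SO(3)$-MEKF with state $(\hat R,\hat\beta,P)$. It also contains any modification of them by analytic terms in $(x,Y)$, with any number of extra states of the same form. We adjoin a clock $\dot t=1$ to the state, so that equal states occur at equal times, and let $d$ be the resulting dimension. Our question is whether a well-initialized filter (4) can make $\theta$ converge for all biases, uniformly over compact families of motions.

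Fix orthogonal unit vectors $n,e$ and a number $\kappa>0$. We take

$$\beta=n/\varepsilon,\qquad \omega_m(t)=v(s)\,e/\varepsilon,\qquad s=t/\varepsilon,$$

where $v$ is scalar. With $f_e=\sum_ie_if_i$, equations (3)–(4) become

$$\frac{dx}{ds}=\varepsilon f_0(x,R)+v(s)f_e(x),\qquad \frac{dR}{ds}=R\,(v(s)e-n)^\times. \tag{5}$$

A *loop* is a smooth input $v$ on a finite interval, vanishing near its ends, such that:

- $|v|\le\kappa$ and $\int v=0$;
- $R$ returns from $R_0$ to $R_0$;
- for $\varepsilon=0$, the solution starting at $x=0$ stays in $U$.

For $\varepsilon=0$, the state follows the flow of $f_e$ for a net time $\int v=0$. Hence the return map of a loop, which sends the initial $x$ to the final $x$, belongs to $\mathcal G$. Concatenating loops composes their return maps. A loop has the parity of its attitude path.

The input $v=0$ on $[0,2\pi]$ is an odd loop, in which the body makes one revolution while the gyro reads zero. We denote its return map by $b$.

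**Proposition 1.** *Consider (5) under Assumption 1. There are an even integer $N$ and a family of even loops of bounded duration, indexed by $\sigma\in[0,2\pi]$, with the following properties. Their return maps $h_\sigma(x,\varepsilon)$ are jointly analytic in $(\sigma,x,\varepsilon)$ near $[0,2\pi]\times\{(0,0)\}$, and*

$$h_0=b^N,\qquad h_{2\pi}=b^{N+2}. \tag{6}$$

*Proof.* See the Appendix. ∎

## IV. Lower Bound and Its Scope

### A. Coincidence of Odd and Even Loops

A *word* is a finite composition of the maps $h_\sigma$. Inverses are excluded, since a filter cannot be run backwards. For $\boldsymbol\sigma\in[0,2\pi]^m$, put

$$\Phi_m(\boldsymbol\sigma,\varepsilon)=(h_{\sigma_m}\cdots h_{\sigma_1})(0,\varepsilon).$$

**Proposition 2.** *Consider the family in Proposition 1. There are words $w_1,w_2$, an integer $m$, and an analytic curve $\boldsymbol\sigma(\varepsilon)\in(0,2\pi)^m$ such that, for all small $\varepsilon$,*

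$$(w_1b)\big(\Phi_m(\boldsymbol\sigma(0),\varepsilon),\varepsilon\big)=w_2\big(\Phi_m(\boldsymbol\sigma(\varepsilon),\varepsilon),\varepsilon\big). \tag{7}$$

*Proof.* We first match an odd loop with an even loop to arbitrarily high order in $\varepsilon$. We then absorb the remainder by adjusting a preliminary sequence of even loops. Set $k_\sigma=h_0^{-1}h_\sigma$, so that $k_0=\mathrm{id}$ and $k_{2\pi}=b^2$.

*Step 1: matching to any order.* Fix $K$. The operators $k_\sigma^*$ on $\mathcal A/\mathfrak m^K$ generate a path-connected group containing $(b^*)^2$. By (F1) and (F2), this group contains $b^*$. Thus, in $\mathcal G_K$, the element $b$ lies in the group generated by the $h_\sigma$. Lemma 1 gives words $w_1,w_2$, depending on $K$, such that

$$c:=w_2^{-1}w_1b\quad\text{is trivial in }\mathcal G_K. \tag{8}$$

*Step 2: a family of maximal rank.* Let $r\le d$ be the largest size, over all $m$, of a minor of $\partial\Phi_m/\partial\boldsymbol\sigma$ that is not identically zero. The empty minor counts as $1$. Fix such an $m$ and such a minor. Write the minor as $\varepsilon^\ell u(\boldsymbol\sigma,\varepsilon)$ with $u(\cdot,0)\not\equiv0$, and choose an interior point $\boldsymbol\sigma^*$ with $u(\boldsymbol\sigma^*,0)\ne0$.

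Let $p\in\mathbb R^r$ be the displacement from $\boldsymbol\sigma^*$ in the variables of this minor. Freeze the other variables, and call the resulting map $\Phi(p,\varepsilon)$. Put $\mathcal B=\mathbb R[[p,\varepsilon]]$. Since $\Phi(p,0)=0$, the substitution $\iota\phi=\phi(\Phi,\varepsilon)$ is a homomorphism $\mathcal A\to\mathcal B$, and

$$\iota(\mathfrak m^K)\subset\varepsilon^K\mathcal B. \tag{9}$$

We consider the formal vector fields tangent to $\Phi$:

$$\mathcal T=\big\{X\in\mathcal D:\ X(\Phi,\varepsilon)=(\partial_p\Phi)\,\xi\ \text{ for some }\xi\in\mathcal B[1/\varepsilon]^r\big\}.$$

Regard $\xi$ as the derivation $\sum_j\xi_j\partial_{p_j}$. The defining condition then reads $\iota X=\xi\iota$. It follows that $\iota[X,X']=[\xi,\xi']\iota$, so $\mathcal T$ is a Lie algebra.

The chosen minor is invertible in $\mathcal B[1/\varepsilon]$. Hence $X\in\mathcal D$ belongs to $\mathcal T$ exactly when all $(r+1)$-minors of $[\,\partial_p\Phi,\ X(\Phi,\varepsilon)\,]$ vanish. Together with (9), this shows that $\mathcal T$ is closed: a field that agrees with some element of $\mathcal T$ modulo $\mathfrak m^K$, for every $K$, belongs to $\mathcal T$.

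*Step 3: odd loops are also tangent.* Let $Z_\sigma=(\partial_xh_\sigma)^{-1}\partial_\sigma h_\sigma\in\mathcal D$. The Jacobian of $h_\sigma(\Phi(p,\varepsilon),\varepsilon)$ with respect to $(p,\sigma)$ is

$$\partial_xh_\sigma\cdot[\,\partial_p\Phi,\ Z_\sigma(\Phi,\varepsilon)\,].$$

Its rank is at most $r$, by maximality applied to $\Phi_{m+1}$. Therefore $Z_\sigma\in\mathcal T$ for every $\sigma$.

Let $\mathcal T_K$ be the Lie algebra of operators induced by $\mathcal T$ on $\mathcal A/\mathfrak m^K$. The chain rule gives

$$\partial_\sigma k_\sigma^*=Z_\sigma k_\sigma^*,\qquad k_0^*=1.$$

Thus $k_\sigma^*$ stays in the group $\exp\mathcal T_K$. This group contains $(b^*)^2$, hence $b^*$ by (F2), and hence every $h_\sigma^*$, because $h_\sigma=b^Nk_\sigma$. Since $K$ is arbitrary and $\mathcal T$ is closed, we conclude that

$$\log g^*\in\mathcal T\quad\text{for every $g$ in the group generated by $b$ and the $h_\sigma$.} \tag{10}$$

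*Step 4: exact matching.* Take $K=\ell+1$ in (8), and put $X=\log c^*$. Its coefficients lie in $\mathfrak m^{\ell+1}$, so $X(\Phi,\varepsilon)$ is divisible by $\varepsilon^{\ell+1}$. By (10) and Cramer's rule, $\iota X=\xi\iota$ with $\xi\in\varepsilon\mathcal B^r$. Both exponential series converge $\varepsilon$-adically, and therefore $\iota c^*=(\exp\xi)\iota$. Applying this identity to the coordinates $x_i$ gives

$$c(\Phi(p,\varepsilon),\varepsilon)=\Phi\big((\exp\xi)p,\varepsilon\big),\qquad (\exp\xi)p\equiv p\pmod\varepsilon.$$

Setting $p=0$, we obtain a formal solution $p(\varepsilon)$, with $p(0)=0$, of the analytic equation

$$c(\Phi(0,\varepsilon),\varepsilon)=\Phi(p,\varepsilon).$$

By (F3), there is a convergent solution with $p(0)=0$. Applying $w_2$ to both sides yields (7). ∎

### B. Worst-Case Attitude Error

**Theorem 1.** *Consider the system (3) and the filter (4), with any initial condition $(x_0,R_0)$. Suppose that Assumption 1 holds, and fix a unit vector $n$ and a number $\kappa>0$. Then there are constants $B_0,C_0$ with the following property. For every $\beta=Bn$ with $B\ge B_0$, there are a time $T\le C_0/B$ and smooth motions $\omega_0,\omega_1$ on $[0,T]$, satisfying $\|\omega_i+\beta\|\le\kappa B$, such that:*

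*(i) The two motions produce the same $x(T)$ and the same $R(T)$. The lifts of $\tilde R$, started at the same quaternion, end at opposite quaternions.*

*(ii) Continue both by any common motion, for example rest, and let $\theta_\lambda$ be the error angle for $\omega_\lambda=(1-\lambda)\omega_0+\lambda\omega_1$. If $t\ge T$ and the filter solutions exist on $[0,t]$ for all $\lambda\in[0,1]$, then*

$$\max_{\lambda\in[0,1]}\theta_\lambda(t)=\pi. \tag{11}$$

*Proof.* Put $\varepsilon=1/B$, and let $\omega_0,\omega_1$ be the concatenations of loops on the two sides of (7). The number of loops does not depend on $\varepsilon$. Hence their durations in $t$ are $O(\varepsilon)$, and both filter trajectories stay in $U$ for small $\varepsilon$. By (7), their final states agree. The clock component shows that their durations agree as well. Both attitude paths end at $R_0$.

The first attitude path is odd, and the second is even. On the simply connected set $U$, the map $\hat R(\cdot)$ has a continuous quaternion lift. The two lifted estimates therefore end at the same quaternion, while the two lifted attitudes end at opposite ones. This proves (i).

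Let $\eta_\lambda(t)$ be the scalar part of the lifted error. The solutions for $\lambda=0$ and $\lambda=1$ coincide after time $T$, so $\eta_1(t)=-\eta_0(t)$. By continuous dependence of solutions, $\eta_\lambda(t)$ is continuous in $\lambda$. It must therefore vanish for some $\lambda$, which proves (11). ∎

**Remark 1.** Suppose that the solutions exist for all time. Choose $t_j\to\infty$ and maximizers $\lambda_j$ in (11) converging to some $\lambda^*$. If the error converges along the single motion $\omega_{\lambda^*}$, then arbitrarily small changes of $(x(T),R(T))$ cause errors of $\pi$ at arbitrarily late times. Thus either convergence or stability fails along that motion.

**Remark 2.** The threshold $B_0$ depends on the filter, its initial condition, $n$, and $\kappa$. The proof does not make it explicit. The maneuvers have body rates close to $\|\beta\|$ when $\kappa$ is small, and we make no claim for a rate bound that stays fixed as the bias grows.

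**Remark 3.** Step 1 uses only Taylor coefficients, so it also applies to $C^\infty$ filters. It gives $(w_1b)(0,\varepsilon)=w_2(c(0,\varepsilon),\varepsilon)$ with $c(0,\varepsilon)=O(\varepsilon^K)$. Hence, for every $K\ge2$, part (i) holds for smooth filters after one of the two initial states is moved by $O(B^{-K})$. We do not know whether this perturbation can be avoided.

### C. Role of the Hypotheses

Theorem 1 fails if $Y$ may multiply $\omega_m$. The direct complementary filter of [2] uses this product to make the error dynamics independent of the motion. We borrow that device in the following filter, whose states are $Z\in SO(3)$, $J\in\mathbb R^{3\times3}$, $\hat\beta\in\mathbb R^3$, and a clock:

$$\begin{aligned}
\dot Z&=(Y\omega_m)^\times Z, & \dot J&=Z^\top Y,\\
\dot{\hat\beta}&=-\tfrac12\nabla_{\hat\beta}\big\|Z^\top Y-I+J\hat\beta^\times\big\|_F^2, & \hat R&=Z\exp(-t\hat\beta^\times).
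\end{aligned} \tag{12}$$

**Proposition 3.** *Consider (3) and the analytic filter (12), with $Z(0)=Y(0)$, $J(0)=0$, and $\hat\beta(0)=0$. Then, for every $\beta\in\mathbb R^3$, the attitude and bias errors converge to zero uniformly over all motions.*

*Proof.* The matrix $M=Z^\top Y$ satisfies $\dot M=-M\beta^\times$. Hence $M=\exp(-t\beta^\times)$ and $M-I=-J\beta^\times$. The least singular value of $J$ is $\gamma(t)=2|\sin(\|\beta\|t/2)|/\|\beta\|$, read as $t$ when $\beta=0$. With $\tilde\beta=\beta-\hat\beta$, we obtain

$$\tfrac12\tfrac d{dt}\|\tilde\beta\|^2=-\|J\tilde\beta^\times\|_F^2\le-2\gamma^2\|\tilde\beta\|^2.$$

Thus $\tilde\beta$ decays exponentially, independently of the motion. Lastly, $\tilde R=\exp(t\hat\beta^\times)\exp(-t\beta^\times)$ gives $\theta\le t\|\tilde\beta\|\to0$. ∎

The filter (12) is only an existence example. It shows that (11) does not follow from the topology of $SO(3)$ alone.

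**Remark 4.** Some regularity at the half-turn is also needed. Consider the singular innovation $y=\tan(\theta/2)\alpha$, of the kind studied in [16], with $\dot{\hat R}=\hat R(\omega_m-\hat\beta+y)^\times$ and $\dot{\hat\beta}=-y$. By (1), the function $-2\log\cos(\theta/2)+\frac12\|\tilde\beta\|^2$ has derivative $-\|y\|^2$. If $\theta(0)<\pi$, then $\theta$ stays away from $\pi$, uniformly over all motions.

**Remark 5.** Theorem 1 also constrains observers whose estimates leave $SO(3)$. The observer of Chang and Lee [7] has polynomial dynamics of the form (4), with an estimate $\bar R\in\mathbb R^{3\times3}$. It converges globally and exponentially, with constants depending only on its gains and on bounds for $\omega$ and $\beta$ [7, Theorem 2.4 and Remark 1]. Start it at $\bar R(0)=R_0$, and apply Theorem 1 on $\{\det\bar R>0\}$, with the polar factor as output and rest as the continuation. Uniform convergence is incompatible with (11). Hence, for large $B$, the estimate becomes singular along one of the motions $\omega_\lambda$, despite its exact initialization.

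## V. Bias Range of the Generalized $SO(3)$-MEKF

The filter of [1] is not analytic at $\theta=\pi$, so we analyze it directly. Put

$$\eta=\cos\tfrac\theta2,\quad e_R=2\sin\tfrac\theta2\,\alpha,\quad \psi=\sin\theta\,\alpha,\quad E=\eta I+\tfrac12e_R^\times.$$

With $P$ partitioned into $3\times3$ blocks, the estimator, gain condition, and gain update of [1] give

$$\begin{aligned}
\dot{\hat R}&=\hat R(\omega_m-\hat\beta+G_q\psi)^\times,\qquad \dot{\hat\beta}=G_b\psi,\\
G_q&=\big(\eta E+\tfrac14e_Re_R^\top\big)P_{11}Q_3^{-1},\qquad G_b=\eta P_{21}Q_3^{-1},\\
\dot P&=FP+PF^\top+Q_G-\eta^2P\,\mathrm{diag}(Q_3^{-1},0)\,P,
\end{aligned} \tag{13}$$

where

$$F=\begin{bmatrix}-(\omega_m-\hat\beta)^\times&-E\\0&0\end{bmatrix},\qquad Q_G=\mathrm{diag}(EQ_1E^\top,Q_2).$$

The singular values of $E$ are $1,1,\eta$, and those of the first factor in $G_q$ are $1,\eta,\eta$. At $\theta=\pi$ the matrix $E$ is ambiguous, and any bounded convention may be used. For $z=(e_R,\tilde\beta)$ and $V=z^\top P^{-1}z$, the computation in the proof of [1, Theorem 1] gives, while $\theta<\pi$,

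$$\dot V\le-z^\top P^{-1}Q_GP^{-1}z. \tag{14}$$

This computation does not use uniform bounds on $P$.

**Theorem 2.** *Consider (3) and (13), with $\mu^{-1}I\le Q_i\le\mu I$ for $i=1,2,3$ and some $\mu\ge1$. Suppose that $\hat R(0)=R(0)$ and $P(0)=\mathrm{diag}(I,\rho I)$, where $\rho\ge216\mu^2$. Let $B=\|\tilde\beta(0)\|$. Then there is a constant $C$, depending only on $\mu$, such that:*

*(a) If $B\le\rho^{1/3}/(3\mu)$, then every motion satisfies*

$$\|e_R(t)\|\le\big(1+t/(\mu\rho)\big)^{-1/12},\qquad t\ge0.$$

*(b) If $B\ge C\rho^{1/3}$, then some bounded, piecewise smooth motion gives $\theta(t)=\pi$ for all $t\ge4\pi/B$.*

*Proof.* (a) Put $\tau_0=\mu\rho$ and $\tau=\tau_0+t$. We work on the maximal initial interval on which $\eta>1/2$. Since $\dot P_{22}\le Q_2$, we have $P_{22}\le\tau Q_2$. Let $a=\lambda_{\max}(P_{11})$, so that $\|P_{12}\|^2\le\mu\tau a$. The skew-symmetric block of $F$ contributes nothing along an eigenvector of $P_{11}$. Thus the upper Dini derivative satisfies

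$$D^+a\le2\sqrt{\mu\tau a}+\mu-\frac{a^2}{4\mu}.$$

The right-hand side is negative at $a=9\mu\tau^{1/3}$. Since $a(0)=1$ and $\tau\ge216\mu^3$, it follows that

$$a\le9\mu\tau^{1/3}\le\frac{\tau}{4\mu}.$$

Hence $P_{11}\le\tau EQ_1E^\top$, and $P\le2\,\mathrm{diag}(P_{11},P_{22})\le2\tau Q_G$. Now (14) gives $\dot V\le-V/(2\tau)$. Using $V(0)=B^2/\rho$, we obtain

$$\|e_R\|^2\le aV\le9\mu^{4/3}\frac{B^2}{\rho^{2/3}}\Big(\frac{\tau_0}\tau\Big)^{1/6}\le\Big(\frac{\tau_0}\tau\Big)^{1/6}.$$

In particular, $\eta\ge\sqrt3/2$. Since $P$ and $z$ are bounded on bounded intervals, the maximal interval is $[0,\infty)$.

(b) We steer the error so that it reaches the half-turn set tangentially. Let $u=\tilde\beta/\|\tilde\beta\|$. Fix a unit vector orthogonal to $\tilde\beta(0)$, and let $l$ be its normalized projection onto $u^\perp$. Both $u$ and $l$ are smooth in $\tilde\beta$ while $\|\tilde\beta-\tilde\beta(0)\|\le B/2$. For $\varphi\in[0,\pi/2]$, prescribe

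$$\theta=\pi\sin\varphi,\qquad \alpha=-\cos\varphi\,u+\sin\varphi\,l.$$

With $w=\tilde\beta+G_q\psi$, both equations in (1) hold if

$$\begin{aligned}
\pi\dot\varphi&=\|\tilde\beta\|-\frac{\sin\theta}{\cos\varphi}\,\alpha^\top G_q\alpha,\qquad\varphi(0)=0,\\
\omega&=-\frac w2+\Big(\dot\alpha+\frac12\cot\frac\theta2\,w\Big)\times\alpha.
\end{aligned} \tag{15}$$

The ratio $\sin\theta/\cos\varphi$ extends smoothly to $\varphi=\pi/2$ and lies in $[0,\pi]$. Moreover,

$$w\times\alpha=\|\tilde\beta\|\frac\theta\pi\,u\times l+\sin\theta\,(G_q\alpha)\times\alpha,$$

so the singularity at $\theta=0$ is removable. The derivative $\dot\alpha$ is determined by $\dot\varphi$ and $\dot{\tilde\beta}=-G_b\psi$, neither of which involves $\omega$. Thus (13) and (15) define a smooth differential equation for $(\varphi,\tilde\beta,P)$, whose solution specifies the motion.

To bound the gains, put $D=\mathrm{diag}(B^{-1/2}I,B^{-3/2}I)$ and $L=\mathrm{tr}(DPD)$. The symmetric part of $DFD^{-1}$ has norm at most $B/2$. Therefore

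$$\dot L\le BL+\frac{3\mu}B+\frac{3\mu}{B^3},\qquad L(0)=\frac3B+\frac{3\rho}{B^3}.$$

For $C\ge1$ and $t\le20/B$, Gronwall's inequality gives $L\le12\mu\exp(20)/C$. We choose $C$ so that $\mu L\le1/40$. Then

$$\|G_q\|\le B/40,\qquad\|G_b\|\le B^2/40.$$

On this interval, it follows that $\|\tilde\beta-\tilde\beta(0)\|\le B/2$ and $\dot\varphi\ge B/(2\pi)-B/40\ge B/8$. Hence $\varphi$ reaches $\pi/2$ at some time $T\le4\pi/B$. At that time, $\theta=\pi$ and $\alpha\perp\tilde\beta$, so $\tilde R\tilde\beta=-\tilde\beta$.

For $t\ge T$, take $\omega=-\tilde\beta(T)/2$. Since $\psi=0$ at a half-turn, we obtain

$$\dot{\tilde\beta}=0,\qquad\dot{\tilde R}=-\tfrac12(\tilde R\tilde\beta+\tilde\beta)^\times\tilde R=0.$$

The Riccati equation is now linear, so $P$ exists for all time. This continuation of the error is unique, because $\psi$ is Lipschitz in $\tilde R$ and the gains are locally bounded. ∎

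**Remark 6.** In part (b), $P_{22}$ eventually grows linearly. The example therefore violates the boundedness assumption of [1], and shows that this assumption cannot be dropped, even with an exact initial attitude. For large $B$, the covariance $\rho=B^2$, which matches the size of the bias error, falls under part (b). Convergence for every motion requires $\rho$ of order $B^3$.

## VI. Conclusion

This paper showed that no finite-dimensional analytic predictor–corrector filter with a continuous $SO(3)$-valued estimate converges for all biases, uniformly over compact families of motions. Once the bias is large, the worst-case error remains $\pi$ from any initial state, as long as the solutions exist. Analytic curvature corrections and extra states cannot remove this obstruction, whereas one product of the two measurements can. For the Generalized $SO(3)$-MEKF, initialized as in Theorem 2, the admissible bias error grows as the cube root of the initial bias covariance.

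## Appendix: Supporting Results

### A. Proof of Proposition 1

We first construct inputs that realize every small rotation. The functions $1,\cos s,\sin s$ are linearly independent on $(0,\pi)$. We can therefore choose $v_1,v_2\in C_c^\infty(0,\pi)$ whose integrals against these functions are $(0,1,0)$ and $(0,0,1)$, respectively.

For small $a\in\mathbb R^3$, apply $v=a_1v_1+a_2v_2$ on $[0,2\pi+a_3]$. By (5), this multiplies $R$ on the right by a rotation $W(a)$. The map $W$ is analytic, and $W(0)=I$. Variation of constants gives

$$\partial_{a_j}W(0)=\Big(\int v_j(s)\exp(-sn^\times)e\,ds\Big)^\times,\qquad j=1,2.$$

The three partial derivatives at $0$ are thus $e^\times$, $-(n\times e)^\times$, and $-n^\times$. Hence $W$ has an analytic inverse on a neighborhood $\mathcal N$ of $I$. We shrink $\mathcal N$ so that $|a_3|<\pi$, $|v|\le\kappa$, and the solution from $x=0$ stays in $U$ when $\varepsilon=0$. All these inputs have zero integral.

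Next, we use the belt trick. Choose unit vectors $n_0=n,n_1,\dots,n_N=-n$, with $N$ even, and put

$$W_j(\sigma)=\exp(\sigma n_{j-1}^\times)\exp(-\sigma n_j^\times),\qquad\sigma\in[0,2\pi].$$

If consecutive vectors are close enough, then $W_j(\sigma)\in\mathcal N$ for all $j$ and $\sigma$. Furthermore,

$$W_j(0)=W_j(2\pi)=I,\qquad W_1(\sigma)\cdots W_N(\sigma)=\exp(2\sigma n^\times).$$

The loop with index $\sigma$ first applies $v=0$ for a time $2\sigma$. It then applies the inputs with parameters $W^{-1}(W_j(\sigma))$, for $j=1,\dots,N$. Its total rotation is $\exp(-2\sigma n^\times)\exp(2\sigma n^\times)=I$, so it is a loop.

Its return map is a finite composition of solution maps of (5). On each piece, the right-hand side is a combination of analytic fields whose coefficients are smooth in $s$ and analytic in $(\sigma,\varepsilon)$. Durations vary analytically, and only where $v=0$. Hence $h_\sigma(x,\varepsilon)$ is jointly analytic.

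At $\sigma=0$, the input is zero for a time $2\pi N$. At $\sigma=2\pi$, it is zero for a time $2\pi(N+2)$. This proves (6). Parity is constant along the family, so every loop in it is even. ∎
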